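# The Critical Growth of the Diffusion Coefficient in the Relationship between Maximum Principle and Dynamic Programming for Risk-Sensitive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study risk-sensitive control problems with a compact control set and possibly unbounded costs. The data and their first two state derivatives are Lipschitz, and the diffusion coefficient is $O(|x|^\alpha)$. The HJB equation is assumed to have a smooth solution $V$ with bounded gradient and Hessian and with $|V|+|V_t|=O(|x|^\gamma)$, where $\alpha,\gamma\in[0,1]$. If $4\alpha+\gamma\le3$, every optimal control has adjoint processes with moments of all orders that satisfy the maximum principle and the usual relations with $V$. If $4\alpha+\gamma>3$, we construct a uniformly elliptic problem in $\mathbb R^3$ in which the unique optimal control violates the Peng-type maximum principle. This happens from every initial time and state, whichever solution of the adjoint equations is used. For $\gamma=0$ the critical exponent is therefore $3/4$.

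## 1 Introduction

The *maximum principle* (MP) describes an optimal control through adjoint processes $(p,q)$ and $(P,Q)$. The *dynamic programming principle* (DPP) describes it through the value function $V$. For risk-neutral problems with smooth $V$, the two descriptions are linked along an optimal trajectory by
$$p=V_x,\qquad q=V_{xx}\sigma,\qquad V_{xx}\le P;\tag{1.1}$$
see Bensoussan [2], Zhou [16] and Yong and Zhou [15]. Both (1.1) and Peng's MP [13] allow the coefficients and the costs to grow linearly.

We ask how much growth is allowed for the system
$$dX_s=f(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s,\qquad X_t=x,\tag{1.2}$$
with the risk-sensitive cost
$$J(t,x;u)=\mu^{-1}\log\mathbb E\exp\Big\{\mu\int_t^Tl(s,X_s,u_s)ds+\mu g(X_T)\Big\},\qquad\mu>0.\tag{1.3}$$

Risk-sensitive MPs go back to Whittle [14]. Lim and Zhou [11] obtained one of Peng's type when $V$ is smooth. Djehiche et al. [5] and Hu et al. [8] removed the smoothness requirement. These three general MPs assume bounded costs. For the DPP, see Moon [12].

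Dong and Shi [6] stated the MP and (1.1) for a Lipschitz running cost, which may be unbounded, and a diffusion coefficient of linear growth. Their value function is smooth and bounded, with bounded derivatives. In [7] they proved a version for nonsmooth $V$, assuming bounded costs.

We find the exact range of power growth in which the smooth theory holds. Suppose that $\sigma=O(|x|^\alpha)$ and $|V|+|V_t|=O(|x|^\gamma)$, with $\alpha,\gamma\in[0,1]$ and the regularity stated in (H1)–(H3) below.

- If $4\alpha+\gamma\le3$, there are adjoint processes with all moments that satisfy the MP and (1.1) (Theorem 3.1). No smallness of $\mu$ or $T$ is needed. For $\alpha<1/2$ the required exponential moments are automatic, so the substance lies in the range $1/2\le\alpha\le3/4$.
- If $4\alpha+\gamma>3$, there is a smooth, time-homogeneous, uniformly elliptic problem in which the MP fails at every initial pair (Theorem 3.2). We impose no moment condition on the adjoint processes, so enlarging their integrability class does not help.

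For $\gamma=0$ the example meets all the hypotheses of [6]. Hence the MP in [6, Lemma 2.2] and the second-order relation in [6, Theorem 3.1] need an additional assumption. The first-order relations remain true in the example.

The threshold comes from comparing two quantities. The HJB equation prevents a Lipschitz running cost from exceeding the order $|x|^{(1+\gamma)/2}$. Driving the state to distance $|x|$ by a change of measure costs relative entropy of order $|x|^{2(1-\alpha)}$. The two exponents agree when $4\alpha+\gamma=3$.

We borrow three ideas. Using $V$ in a Lyapunov function for the tilted dynamics is familiar from ergodic risk-sensitive control; see, e.g., [1]. A backward equation with merely integrable terminal value may have no nonnegative solution, as shown by Hu and Tang [9]. Finally, a travelling periodic potential drags a Brownian particle along. This is the stochastic Stokes drift of Jansons and Lythe [10] (see also [4]), which we estimate with a periodic corrector as in [3]. Our example uses this drift to make even a bounded value function produce very heavy tails under the tilted measure.

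Section 2 gives the setting and two preliminary lemmas. Section 3 states both theorems and proves the first. Section 4 constructs the example, and Section 5 concludes.

*Notations.* We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and use subscripts of functions for partial derivatives. Symmetric matrices are ordered as quadratic forms. The columns of $\sigma$ and $q$ are $\sigma_j$ and $q_j$. The constant $C$ may change from line to line.

## 2 Problem statement and preliminaries

Fix $T,\mu>0$, a $d$-dimensional Brownian motion $W$ on $(\Omega,\mathcal F,\mathbf P)$, and a compact set $U\subset\mathbb R^m$. For an initial time $t$, let $(\mathcal F_s)$ be the augmented filtration of $W_\cdot-W_t$. Admissible controls are the progressively measurable $U$-valued processes.

**Problem (RS).** Given $(t,x)\in[0,T)\times\mathbb R^n$, minimize (1.3) subject to (1.2) over all admissible controls.

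The generalized Hamiltonian is
$$G(s,x,u,p,P)=l+p^\top f+\frac\mu2|\sigma^\top p|^2+\frac12\operatorname{tr}(\sigma\sigma^\top P).$$
For a smooth function $V$, put $R(s,x,u)=V_s+G(s,x,u,V_x,V_{xx})$. The HJB equation is
$$\min_{u\in U}R(s,x,u)=0,\qquad V(T,\cdot)=g.\tag{2.1}$$

Given $\alpha,\gamma\in[0,1]$, we use the following assumptions.

**(H1)** The functions $f,\sigma,l,g$ are continuous and twice differentiable in $x$. They and their first two $x$-derivatives are Lipschitz in $(x,u)$, uniformly in $s$.

**(H2)** $|\sigma(s,x,u)|\le C\langle x\rangle^\alpha$.

**(H3)** Equation (2.1) has a solution $V$ such that $V,V_s,V_{sx},V_{sxx}$ and the $x$-derivatives up to order four are continuous on $[0,T]\times\mathbb R^n$. Moreover, $V_x$ and $V_{xx}$ are bounded, and $|V|+|V_s|\le C\langle x\rangle^\gamma$.

**Remark 2.1.** In [6], $g$ is bounded and the smoothness classes include boundedness of $V_s$ and of the spatial derivatives. Together with the HJB equation used there, that setting falls under $\alpha=1$, $\gamma=0$. In both of our theorems we prove that the function in (H3) is the value function.

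Let $(\bar u,\bar X)$ be an optimal pair. A bar denotes evaluation along this pair. Put $A=\bar f_x$ and $B_j=(\bar\sigma_j)_x$. The adjoint equations of [11, 6] are
$$dp=-\Big[A^\top p+\bar l_x+\sum_j\big(B_j^\top q_j+\mu(\bar\sigma_j^\top p)(q_j+B_j^\top p)\big)\Big]ds+\sum_jq_jdW^j,\qquad p_T=g_x(\bar X_T),\tag{2.2}$$
$$dP=-[\mathcal A(P,Q)+F]ds+\sum_jQ_jdW^j,\qquad P_T=g_{xx}(\bar X_T).\tag{2.3}$$
Here $P$ and $Q_j$ are symmetric, and
$$\begin{aligned}
H(s,x,u)&=l+p_s^\top f+\sum_j\big(q_{js}+\mu(\bar\sigma_j(s)^\top p_s)p_s\big)^\top\sigma_j(s,x,u),\\
\mathcal A(P,Q)&=A^\top P+PA+\sum_j\big[B_j^\top PB_j+B_j^\top Q_j+Q_jB_j+\mu(\bar\sigma_j^\top p)(Q_j+B_j^\top P+PB_j)\big],\\
F&=\bar H_{xx}+\mu\sum_j(q_j+B_j^\top p)(q_j+B_j^\top p)^\top.
\end{aligned}$$
A *solution* consists of continuous adapted $p,P$ and progressively measurable $q,Q$ with $\int_t^T(|q|^2+|Q|^2)ds<\infty$ a.s. No moments are required.

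Write $D(u)=\sigma(s,\bar X_s,u)-\bar\sigma(s)$. The MP asserts that a solution satisfies, for a.e. $s$ and a.s.,
$$H(s,\bar X_s,u)-H(s,\bar X_s,\bar u_s)+\frac12\operatorname{tr}\big[D(u)^\top(P_s+\mu p_sp_s^\top)D(u)\big]\ge0\qquad\forall u\in U.\tag{2.4}$$

For any admissible pair, define
$$b_s=\mu\sigma(s,X_s,u_s)^\top V_x(s,X_s),\qquad \Lambda_s=\exp\Big\{\int_t^sb^\top dW-\frac12\int_t^s|b|^2dr\Big\}.$$
When $\mathbb E\Lambda_T=1$, we call $\hat{\mathbf P}=\Lambda_T\mathbf P$ the *tilted measure* and write $\hat{\mathbb E}$ for its expectation. Under it, $d\hat W=dW-b\,ds$ defines a Brownian motion, and the drift of $\varphi(s,X_s)$ is
$$\mathcal D\varphi=\varphi_s+(f+\sigma b)^\top\varphi_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top\varphi_{xx}).$$

The first lemma is the usual verification argument.

**Lemma 2.1.** *Assume (H1) and (H3). Suppose that $\mathbb E\Lambda_T=1$ for all initial pairs and admissible controls. Then*
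$$J(t,x;u)=V(t,x)+\mu^{-1}\log\hat{\mathbb E}\exp\Big\{\mu\int_t^TR(s,X_s,u_s)ds\Big\}.\tag{2.5}$$
*Moreover, $V$ is the value function, and $u$ is optimal if and only if $R(s,X_s,u_s)=0$ for a.e. $s$, a.s.*

*Proof.* Itô's formula gives
$$\mu g(X_T)+\mu\int_t^Tl\,ds=\mu V(t,x)+\mu\int_t^TR\,ds+\log\Lambda_T.$$
This proves (2.5), and $J\ge V$ follows from $R\ge0$.

Fix $\varepsilon>0$ and a dense sequence in $U$. Use the first member of the sequence for which $R<\varepsilon/2$ at the current time and state. Hold it until $R$ reaches $\varepsilon$, and repeat. The switching times cannot accumulate, because the state is continuous and $R$ is uniformly continuous on compact sets. This control has $J\le V+\varepsilon T$. Hence $V$ is the value function. The last assertion follows from (2.5) and $\hat{\mathbf P}\sim\mathbf P$. ∎

Let $\Phi$ be the invertible matrix process given by
$$d\Phi=A\Phi\,ds+\sum_jB_j\Phi\,dW^j,\qquad\Phi_t=I.$$
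The next lemma records the local part of the calculation in [15, Chapter 5] and [6].

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, let $(\bar u,\bar X)$ be optimal. Put $p=\bar V_x$, $q=\bar V_{xx}\bar\sigma$ and $S=\bar R_{xx}$. Then $S\ge0$ a.e., and $(p,q)$ solves (2.2). For this $(p,q)$ the following hold.*

*(a) A symmetric Itô process $P$ with $P_T=g_{xx}(\bar X_T)$ solves (2.3) if and only if $\Phi^\top P\Phi+\int_t^\cdot\Phi^\top F\Phi\,dr$ is a local $\hat{\mathbf P}$-martingale.*

*(b) Let $P$ solve (2.3), and put $\Gamma=P-\bar V_{xx}$. Then $\Phi^\top\Gamma\Phi+\int_t^\cdot\Phi^\top S\Phi\,dr$ is a local $\hat{\mathbf P}$-martingale. The left side of (2.4) equals*
$$R(s,\bar X_s,u)+\tfrac12\operatorname{tr}\big[D(u)^\top\Gamma_sD(u)\big].\tag{2.6}$$

*Proof.* For a.e. $s$, a.s., the nonnegative function $R(s,\cdot,\bar u_s)$ vanishes at $\bar X_s$. Thus $\bar R_x=0$ and $S\ge0$.

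Let $\mathcal L=\partial_s+\bar f^\top\partial_x+\frac12\operatorname{tr}(\bar\sigma\bar\sigma^\top\partial_x^2)$ act entrywise. Along the optimal pair, the product rule gives
$$\begin{aligned}
\bar R_x&=\mathcal LV_x+A^\top p+\bar l_x+\sum_j\big(B_j^\top q_j+\mu(\bar\sigma_j^\top p)(q_j+B_j^\top p)\big),\\
\bar R_{xx}&=\mathcal LV_{xx}+\mathcal A\big(\bar V_{xx},(\bar V_{xxx}\bar\sigma_j)_j\big)+F.
\end{aligned}$$
By Itô's formula, $(p,q)$ solves (2.2), and $\bar V_{xx}$ solves (2.3) with $F-S$ in place of $F$.

If $dP=\Xi\,ds+\sum_jQ_jdW^j$, then
$$d(\Phi^\top P\Phi)=\Phi^\top[\Xi+\mathcal A(P,Q)]\Phi\,ds+\sum_j\Phi^\top(Q_j+B_j^\top P+PB_j)\Phi\,d\hat W^j.$$
This proves (a) and the first part of (b). To obtain (2.6), substitute $\sigma=\bar\sigma+D(u)$ in $R(s,\bar X_s,u)-\bar R$ and expand the squares. ∎

## 3 Main results

**Theorem 3.1.** *Let (H1)–(H3) hold with $\alpha,\gamma\in[0,1]$ and $4\alpha+\gamma\le3$. Then $V$ is the value function. For every optimal pair,*
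$$-\bar V_s=G(s,\bar X_s,\bar u_s,\bar V_x,\bar V_{xx})=\min_{u\in U}G(s,\bar X_s,u,\bar V_x,\bar V_{xx})\quad\text{for a.e. }s,\text{ a.s.}\tag{3.1}$$
*Moreover, (2.2)–(2.3) have a solution that satisfies (2.4), the relations*
$$p=\bar V_x,\qquad q=\bar V_{xx}\bar\sigma,\qquad\bar V_{xx}\le P,\tag{3.2}$$
*and, for every $N\ge1$,*
$$\mathbb E\Big[\sup_{s\in[t,T]}(|p_s|+|P_s|)^N+\Big(\int_t^T(|q|^2+|Q|^2)ds\Big)^N\Big]<\infty.\tag{3.3}$$

**Theorem 3.2.** *Let $\alpha,\gamma\in[0,1]$ with $4\alpha+\gamma>3$. Let $\mu,T>0$, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(0+)=0$. There is a problem satisfying (H1)–(H3), with $n=3$, $d=4$ and $U=[-1,1]^6$, that has the following properties.*

*The data are time-independent and $C^\infty$, with bounded derivatives of all positive orders. We have $\sigma\sigma^\top\ge I$, and the value function is $V(s,x)=g(x)$. For every $(t,x)\in[0,T)\times\mathbb R^3$ there is a unique optimal control $\bar u$, given by a smooth feedback, and:*

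*(i) no solution of (2.2)–(2.3) satisfies (3.2);*

*(ii) no solution of (2.2)–(2.3) satisfies (2.4);*

*(iii) with the process $\bar u$ held fixed,*
$$\limsup_{x'\to x}\frac{J(t,x';\bar u)-J(t,x;\bar u)}{\omega(|x'-x|)}=+\infty.$$

In particular, for $\gamma=0$ the MP holds for all problems satisfying (H1)–(H3) exactly when $\alpha\le3/4$. For $\gamma=1$ it does so exactly when $\alpha\le1/2$.

We prove Theorem 3.1 here and Theorem 3.2 in Section 4. Increasing $\alpha$ if necessary, assume for the rest of this section that (H1)–(H3) hold with $\alpha=(3-\gamma)/4$. Put
$$\kappa=\frac{1+\gamma}2=2(1-\alpha),\qquad h(x)=\langle x\rangle^\kappa.$$
Note that $\max\{\gamma,1/2\}\le\kappa\le1$.

**Lemma 3.1.** *We have $l(s,x,u)\le Ch(x)$ for all $(s,x,u)$.*

*Proof.* Fix $(s,x_0)$, and put $r=\langle x_0\rangle$ and $\rho=r^\kappa$. On the ball $|x-x_0|\le\rho$ we have $\langle x\rangle\le2r$, so $|V|\le C_0r^\gamma$ there. Hence
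$$V(s,x)+3C_0r^\gamma\rho^{-2}|x-x_0|^2$$
attains its minimum over the ball at an interior point $x_1$. At this point,
$$|V_x|\le Cr^\gamma\rho^{-1},\qquad V_{xx}\ge-Cr^\gamma\rho^{-2}I.$$
Choose $u_1$ with $R(s,x_1,u_1)=0$. Dropping the nonnegative term $\frac\mu2|\sigma^\top V_x|^2$ gives
$$l(s,x_1,u_1)\le C\big(r^\gamma+r^{1+\gamma-\kappa}+r^{2\alpha+\gamma-2\kappa}\big)\le Cr^\kappa.$$
Here we used $1+\gamma-\kappa=\kappa$ and $2\alpha+\gamma-2\kappa=2\alpha-1\le1/2$. Finally, (H1) gives $l(s,x_0,u)\le l(s,x_1,u_1)+C(\rho+1)$. ∎

**Lemma 3.2.** *There is $\delta>0$ such that, for every admissible pair, $\mathbb E\Lambda_T=1$ and*
$$\hat{\mathbb E}\Big[\exp\Big\{\delta\int_s^T|b|^2dr\Big\}\Big|\mathcal F_s\Big]\le e^{2h(X_s)},\qquad\mathbb E\exp\Big\{\delta\sup_{s\in[t,T]}h(X_s)\Big\}<\infty.\tag{3.4}$$

*Proof.* Since $\kappa=2(1-\alpha)$, we have $|\sigma^\top h_x|^2\le Ch$. Together with Lemma 3.1, this gives
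$$\mathcal Dh\le Ch+C\sqrt h\,|b|,\qquad\mathcal DV=R-l+\frac{|b|^2}{2\mu}\ge-Ch+\frac{|b|^2}{2\mu}.$$
Choose $c>0$ with $c|V|\le h/2$, and put $\Psi=h-cV\in[h/2,3h/2]$. By Young's inequality, there is $C_1$ such that
$$\mathcal D\Psi\le C_1\Psi-\frac c{4\mu}|b|^2,\qquad|\sigma^\top\Psi_x|^2\le C_1(\Psi+|b|^2).$$
Let $\varepsilon(s)=\varepsilon_0e^{-2C_1s}$ with $\varepsilon_0=\min\{1,c/(4\mu C_1)\}$. Then
$$e^{-\varepsilon\Psi}\mathcal De^{\varepsilon\Psi}=\varepsilon'\Psi+\varepsilon\mathcal D\Psi+\tfrac12\varepsilon^2|\sigma^\top\Psi_x|^2\le-\delta|b|^2,\qquad\delta=\frac{c\,\varepsilon(T)}{8\mu}.$$
By Itô's formula under $\mathbf P$, the process
$$\Lambda_s\exp\Big\{\varepsilon(s)\Psi(s,X_s)+\delta\int_t^s|b|^2dr\Big\}\tag{3.5}$$
is a positive local supermartingale, and hence a supermartingale.

Let $\tau_N$ be the first time at which $\int_t^s|b|^2dr=N$. Novikov's criterion gives $\mathbb E\Lambda_{\tau_N\wedge T}=1$, and (3.5) gives $\mathbb E[\Lambda_{\tau_N};\tau_N\le T]=O(e^{-\delta N})$. Therefore $\mathbb E\Lambda_T=1$. The first bound in (3.4) now follows from (3.5) and Bayes' formula.

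The same calculation with $b=0$ and $\Psi=h$ shows that $e^{\varepsilon(s)h(X_s)}$ is a $\mathbf P$-supermartingale, after enlarging $C_1$. By the maximal inequality, $\sup_sh(X_s)$ has an exponential tail. Decreasing $\delta$ gives the second bound. ∎

*Proof of Theorem 3.1.* Lemmas 2.1 and 3.2 identify $V$ as the value function and give (3.1). Take $(p,q)$ from Lemma 2.2. Then $p$ is bounded, $|q|\le C\langle\bar X\rangle$ and $|F|\le C\langle\bar X\rangle^2$.

*Step 1: moments under the tilted measure.* Put $\Phi_{s,r}=\Phi_r\Phi_s^{-1}$. As processes in $r$, both $\log|\Phi_{s,r}|$ and $\log(\langle\bar X_r\rangle/\langle\bar X_s\rangle)$ have bounded drift and diffusion coefficients under $\mathbf P$. Each is therefore at most
$$C+C\int_s^T|b|\,dr+\sup_{r\in[s,T]}\Big|\int_s^rv^\top d\hat W\Big|$$
for some bounded process $v$. The last term has bounded conditional exponential moments of every order. Also, any fixed multiple of $|b|$ is at most $\eta\delta|b|^2+C_\eta$. The Cauchy–Schwarz and Jensen inequalities and (3.4) now give, for $N\ge1$ and $\eta\in(0,1]$,
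$$\hat{\mathbb E}\Big[\sup_{r\in[s,T]}\Big(|\Phi_{s,r}|+\frac{\langle\bar X_r\rangle}{\langle\bar X_s\rangle}\Big)^N\Big|\mathcal F_s\Big]\le C_{N,\eta}\,e^{\eta h(\bar X_s)}.\tag{3.6}$$

*Step 2: the second-order adjoint process.* By (3.6), we may define
$$P_s=\hat{\mathbb E}\Big[\Phi_{s,T}^\top g_{xx}(\bar X_T)\Phi_{s,T}+\int_s^T\Phi_{s,r}^\top F_r\Phi_{s,r}\,dr\Big|\mathcal F_s\Big].$$
Bayes' formula and martingale representation under $\mathbf P$ show that $P$ is an Itô process. It solves (2.3) by Lemma 2.2(a). Moreover,
$$|P_s|\le C_\eta\langle\bar X_s\rangle^2e^{\eta h(\bar X_s)}\qquad\text{for every }\eta\in(0,1].$$
By (3.4), $\sup_s|P_s|$ has all moments under $\mathbf P$.

The drift in (2.3) is bounded by $C\langle\bar X\rangle(|P|+|Q|)+C\langle\bar X\rangle^2$. Itô's formula for $|P|^2$ and Young's inequality give, for stopping times $\tau\le T$,
$$\int_t^\tau|Q|^2ds\le C\sup_s\langle\bar X_s\rangle^2\big(1+\sup_s|P_s|^2\big)+4\Big|\sum_j\int_t^\tau\operatorname{tr}(PQ_j)\,dW^j\Big|.$$
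Localization and the Burkholder–Davis–Gundy inequality prove (3.3).

*Step 3: the inequalities.* Let $\Gamma=P-\bar V_{xx}$ and $v\in\mathbb R^n$. By Lemma 2.2(b), $v^\top\Phi^\top\Gamma\Phi v$ is a local $\hat{\mathbf P}$-supermartingale that vanishes at $T$. It is of class (D), by the formula for $P$, the boundedness of $V_{xx}$ and (3.6). Hence it is nonnegative, and so $\Gamma\ge0$. This proves (3.2), and (2.4) follows from (2.6). ∎

**Remark 3.1.** In [5, 7, 8], the factor $\bar\sigma_j^\top p$ in the adjoint equations and in $H$ is replaced by $\bar Z_j$, the diffusion coefficient of the optimal cost process. The equations are then linear. In both of our theorems $\Lambda$ is a martingale, so this cost process is $V(s,\bar X_s)$ and $\bar Z_j=\bar\sigma_j^\top\bar V_x$. Both theorems hold for the linear form, with the same proofs.

For the linear form, the solution in Theorem 3.1 is the only one satisfying (3.3). Indeed, for small $\eta>0$,
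$$\mathbb E\Lambda_T^{1+\eta}\le\Big(\hat{\mathbb E}\exp\Big\{(\eta+2\eta^2)\int_t^T|b|^2ds\Big\}\Big)^{1/2}<\infty.$$
If $p'$ is the difference of two first-order solutions, then $\Lambda\Phi^\top p'$ is a local martingale with integrable supremum and terminal value zero. Hence $p'=0$. The same argument applies to $\Lambda\Phi^\top P'\Phi$ for a difference $P'$ of second-order solutions.

## 4 A uniformly elliptic counterexample

We now prove Theorem 3.2. Decreasing $\alpha$ or $\gamma$ only strengthens (H2) and (H3). We may therefore take $\gamma<1$, and then take $\alpha>(3-\gamma)/4$ so close to $(3-\gamma)/4$ that $\gamma<2(1-\alpha)$. Put
$$k=\frac1{1-\alpha},\qquad a=k\gamma,\qquad\beta=\frac{k(1+\gamma)}4,\qquad\lambda=2\beta-a,\qquad\nu=\beta-a+1.$$
Then
$$\beta>1,\qquad0\le a<2,\qquad\lambda,\nu>0,\qquad k=2\beta+\lambda.$$
The inequality $\beta>1$ is exactly the condition $4\alpha+\gamma>3$.

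**Coordinates.** Write $x=(y,z,\xi)$, and let $\nabla$ and $\Delta$ act on $(y,z)$. Fix a smooth $2\pi$-periodic function $\varrho\ge0$ with mean one, supported in $\{\cos\ge1/2\}$. Put $M=2\max|\varrho'|$. For $y\ge1$, define
$$w=y^{1/k},\qquad\zeta=\frac z{w^{2\beta}},\qquad\vartheta=\frac1M\Big(\frac{w^\nu}\nu-\zeta\Big),\qquad\partial_w=\frac{ky}w\partial_y+\frac{2\beta z}w\partial_z.$$
Then
$$\partial_ww=1,\quad\partial_w\zeta=0,\quad y\partial_z\zeta=w^\lambda,\quad\partial_w\vartheta=\frac{w^{\beta-a}}M,\quad y\partial_z\vartheta=-\frac{w^\lambda}M.\tag{4.1}$$

**Cutoffs.** Let $K=2+6^\lambda T$ and $\psi(y,z)=\psi_1(y)\psi_2(z/y)$, where $\psi_1,\psi_2$ are smooth with values in $[0,1]$. We require $\psi_1=0$ on $(-\infty,1]$ and $\psi_1=1$ on $[2,\infty)$. We require $\psi_2=1$ on $[-K,K]$ and $\psi_2=0$ outside $(-2K,2K)$. Products containing $\psi$ are extended by zero.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes on $[1,2]$ and equals one outside $(1/2,3)$. Let $(L_i)$ be a sequence with $L_1$ large and $L_{i+1}\ge100L_i$, to be chosen in Section 4.3. Put
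$$\chi(w)=\prod_i\chi_0(w/L_i).$$
Thus $\chi=0$ on the *gaps* $[L_i,2L_i]$, and $\chi=1$ on $[3L_i,L_{i+1}/2]$. Also $|\chi^{(N)}(w)|\le C_Nw^{-N}$. Unless stated otherwise, constants in this section do not depend on $(L_i)$.

**The control problem.** Let $W=(W^0,\dots,W^3)$ and $u'=(u_1,u_2,u_3)$. Put $\varsigma=u_5\sin\xi-u_6\cos\xi$. The state equation is
$$\begin{aligned}
dy&=\Big(\psi^2\frac{k(k-1)y}{2w^2}+u_1\Big)ds+\psi\frac{ky}w\,dW^0+dW^1,\\
dz&=\Big(\psi^2\Big[y+\frac{\beta(2\beta-1)z}{w^2}\Big]+u_2\Big)ds+\psi\frac{2\beta z}w\,dW^0+dW^2,\\
d\xi&=\big(\tfrac12\varsigma\varsigma_\xi+u_3\big)ds+(\varsigma+u_4)\,dW^0+dW^3.
\end{aligned}\tag{4.2}$$
When $u'=0$, the generator of $(y,z)$ is
$$\mathcal L_0=\psi^2\big(\tfrac12\partial_w^2+y\partial_z\big)+\tfrac12\Delta.$$
The costs are
$$g=\frac{2M}\mu\,\psi\,\chi(w)\,w^a\sin\vartheta,\qquad l=l_0-(u')^\top g_x+R_0,\tag{4.3}$$
where
$$\begin{aligned}
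l_0&=-\mathcal L_0g-\frac\mu2\big(\psi^2(\partial_wg)^2+|\nabla g|^2\big),\\
R_0&=|u'|^2+u_4^4+\tfrac12(u_5-\cos\xi)^2+\tfrac12(u_6-\sin\xi)^2.
\end{aligned}$$

Here $\zeta$ acts as a fast clock, and $g$ is a wave travelling in the variable $w$ with speed $w^\beta$. Under the tilted measure, the wave will carry the state from one gap to the next. The gaps prevent explosion.

### 4.1 Regularity and the DPP approach

**Lemma 4.1.** *All derivatives of positive order of $f,\sigma,l,g$ are bounded. Moreover, $|\sigma|\le C\langle x\rangle^\alpha$, $|g|\le C\langle x\rangle^\gamma$ and $\sigma\sigma^\top\ge I$.*

*Proof.* The support of $\psi$ lies in $\mathcal C=\{y\ge1,\ |z|\le2Ky\}$, and $|\nabla^N\psi|\le C_Ny^{-N}$ there. The functions $y/w$ and $z/w$ are homogeneous of degree $\alpha$ in $(y,z)$. The drift terms multiplying $\psi^2$ are homogeneous of degree at most one. The last three columns of $\sigma$ form the identity matrix. This proves the assertions about $f$ and $\sigma$. Also $|g|\le Cw^a=Cy^\gamma$ on $\mathcal C$.

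Say that a function on $\mathcal C$ has *order $r$* if it is a finite sum of terms $c(y,z)e(\vartheta)$, where $e$ is smooth and periodic and
$$|\nabla^Nc|\le C_Nw^ry^{-N}\qquad\text{for all }N\ge0.$$
Orders add under multiplication. The gradients of $w^\nu$ and $\zeta$ have orders $\nu-k=1-3\beta\le-2\beta$ and $\lambda-k=-2\beta$. Since also $k\ge2\beta$, the operator $\nabla$ lowers the order by $2\beta$. By (4.1) and $\beta-a>-1$, the operator $\partial_w$ adds at most $\beta-a$ to the order. The operator $y\partial_z$ adds at most $\lambda$.

The function $g$ has order $a\le2\beta$. Hence $\partial_wg$ has order $\beta$, $\partial_w^2g$ has order $2\beta-a$, and $y\partial_zg$ has order $2\beta$. It follows that $l_0$ has order $2\beta$. All derivatives of positive order of $g$ and $l_0$ therefore have order at most zero, so they are bounded. The assertion for $l$ follows from (4.3). ∎

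Take $V(s,x)=g(x)$. Since $g$ does not depend on $\xi$, substitution gives $R=R_0$. Thus $V$ solves (2.1), and (H1)–(H3) hold. We also have
$$b=\mu(\psi\partial_wg,\ g_y,\ g_z,\ 0)^\top.$$

**Lemma 4.2.** *We have $\mathbb E\Lambda_T=1$ for every initial pair and admissible control.*

*Proof.* Take $i$ so large that initially $y<L_i^k$. Let $\tau_i$ be the first time at which $y=(2L_i)^k$. The process $b$ is bounded up to $\tau_i$, so $\mathbf P_i=\Lambda_{\tau_i\wedge T}\mathbf P$ is a probability measure.

On the gap $L_i\le w\le2L_i$ we have $b=0$. There the drift and diffusion coefficients of $w$ under $\mathbf P_i$ are bounded uniformly in $i$. To reach $2L_i$, the process must cross this gap. Doob's inequality for the martingale part accumulated in the gap gives $\mathbf P_i(\tau_i\le T)=O(L_i^{-2})$. Hence
$$\mathbb E\Lambda_T\ge\mathbf P_i(\tau_i>T)\longrightarrow1.\qquad∎$$

By Lemma 2.1, $g$ is the value function, and a control is optimal exactly when $R_0$ vanishes along it. The unique optimal control is therefore
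$$\bar u_s=(0,0,0,0,\cos\bar\xi_s,\sin\bar\xi_s),\qquad\bar\xi_s=\xi+W_s^3-W_t^3.\tag{4.4}$$

### 4.2 The optimal state under the tilted measure

Given $(t,x)$, let $t_1<t_2$ divide $[t,T]$ into three equal parts. The lower bound in the next lemma does not involve $L_{i+1}$.

**Lemma 4.3.** *There are a constant $L_*$ and a function $\pi_0:(0,\infty)\to(0,1)$, both independent of $(L_i)$ and $(t,x)$, with the following property. If $L_1\ge L_*$, then for every $(t,x)$ and all sufficiently large $i$, the tilted measure of (4.4) satisfies*
$$\hat{\mathbf P}\big(W_s^0-W_t^0\ge L_{i+1}/4\ \text{ for all }s\in[t_2,T]\big)\ge\pi_0(L_i).\tag{4.5}$$

*Proof.* On functions of $(y,z)$, the tilted generator is
$$\mathcal D=\psi^2\Big(\tfrac12\partial_w^2+\mu(\partial_wg)\partial_w+y\partial_z\Big)+\tfrac12\Delta+\mu\nabla g\cdot\nabla.\tag{4.6}$$

*Step 1: a corrected coordinate.* Let $\Theta$ be a periodic primitive of $\varrho-1$, and put
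$$\tilde w=w+Mw^{a-\beta}\Theta(\vartheta)=w\big(1+O(w^{-\nu})\big).$$
By (4.1),
$$\partial_w\tilde w=\varrho+O(w^{-\nu}),\qquad\partial_w^2\tilde w=\frac{\varrho'}Mw^{\beta-a}+O(1),\qquad y\partial_z\tilde w=(1-\varrho)w^\beta,$$
where $\varrho$ and $\varrho'$ are evaluated at $\vartheta$. By the estimates in Lemma 4.1, the functions $w,\zeta,\tilde w$ have bounded first and second derivatives on $\mathcal C$. The last two terms of (4.6) thus contribute $O(1)$ to their drifts.

On $\{w\ge3L_1,\ |z|\le Ky\}$ we have $\psi=1$. There the processes $w,\zeta,\tilde w$ have bounded diffusion coefficients, and
$$\mathcal D\zeta=w^\lambda+O(1),\qquad\mathcal Dw=\mu\partial_wg+O(1).\tag{4.7}$$
In particular, $w-W^0$ has bounded tilted drift on this set, and so does $w$ on the gaps.

If moreover $3L_i\le w\le L_{i+1}/2$, then $\mu\partial_wg=w^\beta(2\cos\vartheta+O(w^{-\nu}))$. For $L_*$ large, it follows that
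$$\mathcal D\tilde w=w^\beta\Big[1+\varrho\,(2\cos\vartheta-1)+\frac{\varrho'}{2Mw^a}+O(w^{-\nu})\Big]+O(1)\ge\frac12w^\beta.\tag{4.8}$$
We used $\varrho\,(2\cos\vartheta-1)\ge0$ and $|\varrho'|/(2M)\le1/4$.

*Step 2: passing the first $i$ gaps.* Take $i$ so large that $|x|\le L_i$ and $(t_1-t)^{-1}\le L_i$. Consider the affine path on $[t,t_1]$ from $(y_t,z_t,0)$ to $((6L_i)^k,0,0)$. Let $Y_s$ be $(y_s,z_s,W_s^0-W_t^0)$ minus this path.

While $|Y|\le1$, the tilted drift of $Y$, its $3\times3$ diffusion matrix and the inverse of that matrix are bounded in terms of $L_i$ alone. The drift of $(1-|Y|^2)^2$ is then at least
$$c'|Y|^2-C'(1-|Y|^2)\ge-C''(1-|Y|^2)^2,$$
with positive constants depending only on $L_i$. Hence $e^{C''(s-t)}(1-|Y_s|^2)^2$, stopped when $|Y|=1$, is a submartingale. The event $E=\{\sup_{[t,t_1]}|Y|<1\}$ therefore satisfies
$$\hat{\mathbf P}(E)\ge e^{-C''T}=:2\pi_0(L_i).$$
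On $E$ we have $5L_i\le w_{t_1}\le7L_i$, $|z_{t_1}|\le1$ and $|W_{t_1}^0-W_t^0|\le1$.

*Step 3: transport to the next gap.* On $E$, let $\tau$ be the first exit time after $t_1$ from
$$\{3L_i<w<2L_{i+1},\ |z|<Ky\},$$
capped at $T$. Consider the $\hat{\mathbf P}$-martingale parts of $w,\tilde w,\zeta,W^0$. By Doob's inequality, there is a constant $C_2$ such that their oscillations on $[t_1,\tau]$ are all at most $C_2$, with conditional probability at least $1/2$ given $\mathcal F_{t_1}$. We argue pathwise on this part of $E$. Its probability is at least $\pi_0(L_i)$.

Enlarge $L_*$ so that $|\tilde w-w|\le w/10$ and $2C_2\le w/10$ whenever $w\ge L_*$. If $w\le L_{i+1}/2$ throughout $[s_1,s_2]\subset[t_1,\tau]$, then (4.8) gives
$$w_{s_2}\ge\frac23w_{s_1}+\frac13\int_{s_1}^{s_2}w_r^\beta\,dr.\tag{4.9}$$

We check that the process cannot exit. On the gap $[L_{i+1},2L_{i+1}]$, the drift of $w$ and the oscillation of its martingale part are bounded. For $L_*$ large it cannot cross the gap, so $w<2L_{i+1}$ on $[t_1,\tau]$.

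Put $w_s^*=\max_{[t_1,s]}w$. If $w_s$ lies below $\min\{w_s^*,L_{i+1}/2\}$, apply (4.9) from the last visit to that level. In all cases we obtain
$$w_s\ge\tfrac23\min\{w_s^*,L_{i+1}/2\}.\tag{4.10}$$
Thus $w_s>3L_i$ and $w_s\ge w_s^*/6$. By (4.7), for $L_*$ large,
$$|\zeta_s|\le C+T(w_s^*)^\lambda\le(1+6^\lambda T)w_s^\lambda.$$
This says that $|z_s|\le(K-1)y_s$. No part of the boundary is reached, and hence $\tau=T$.

Suppose that $w<L_{i+1}/2$ throughout $[t_1,t_2]$. By (4.9), the function $I(s)=3L_i+\frac13\int_{t_1}^sw^\beta dr$ satisfies $I\le w$, and so $I'\ge I^\beta/3$. Since $\beta>1$, this forces
$$t_2-t_1\le\frac{3(3L_i)^{1-\beta}}{\beta-1},$$
which is false for large $i$. Thus $w$ reaches $L_{i+1}/2$ by time $t_2$. By (4.10), $w\ge L_{i+1}/3$ on $[t_2,T]$. Since $w-W^0$ has bounded increments on $[t_1,T]$,
$$W_s^0-W_t^0\ge L_{i+1}/3-7L_i-C\ge L_{i+1}/4,\qquad s\in[t_2,T].\qquad∎$$

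### 4.3 Failure of the MP and of its relationship with the DPP

*Proof of Theorem 3.2.* Put $L_1=L_*$. Given $L_i$, choose $L_{i+1}\ge100L_i$ so large that
$$\pi_0(L_i)\ge i\big(e^{-L_{i+1}/2}+\omega(\varepsilon_i)\big),\qquad\text{where }\varepsilon_i=2\arctan e^{-L_{i+1}/4}.\tag{4.11}$$
This fixes the problem. Its regularity, value function and optimal control were obtained in Section 4.1.

Fix any $(t,x)$. By (4.5) and (4.11),
$$\hat{\mathbb E}\int_t^Te^{2(W_s^0-W_t^0)}ds\ge(T-t_2)\limsup_{i\to\infty}\pi_0(L_i)e^{L_{i+1}/2}=+\infty.\tag{4.12}$$

*(i)* Let $e_3=(0,0,1)^\top$. Along (4.4) we have $\varsigma=\varsigma_{\xi\xi}=0$ and $\varsigma_\xi=1$. Hence
$$\Phi_se_3=e^{W_s^0-W_t^0}e_3.$$
Also $R(s,x,\bar u_s)=1-\cos(\xi-\bar\xi_s)$, so $S=e_3e_3^\top$.

Suppose that a solution has $p=\bar V_x$, $q=\bar V_{xx}\bar\sigma$ and $e_3^\top\Gamma e_3\ge0$. By Lemma 2.2(b),
$$e^{2(W_s^0-W_t^0)}\,e_3^\top\Gamma_se_3+\int_t^se^{2(W_r^0-W_t^0)}dr$$
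is a nonnegative local $\hat{\mathbf P}$-martingale. Its initial value is a finite constant, so its terminal value is integrable. This contradicts (4.12). In particular, (3.2) is impossible.

*(ii)* Suppose that some solution satisfies (2.4). First vary only $u'$. The diffusion coefficient does not change, so (2.4) becomes
$$(u')^\top\big(p_s-g_x(\bar X_s)\big)+|u'|^2\ge0\qquad\forall u'\in[-1,1]^3.$$
Hence $p=\bar V_x$ a.e., and then at all times by continuity. Comparing martingale parts gives $q=\bar V_{xx}\bar\sigma$.

Next vary only $u_4$. By (2.6),
$$u_4^4+\tfrac12u_4^2\,e_3^\top\Gamma_se_3\ge0\qquad\forall u_4\in[-1,1].$$
Dividing by $u_4^2$ and letting $u_4\to0$ gives $e_3^\top\Gamma e_3\ge0$ a.e., and then at all times by continuity. The argument for (i) excludes this.

*(iii)* Start from $x+\varepsilon_ie_3$ and keep the process $\bar u$. The processes $y,z$, the measure $\hat{\mathbf P}$ and the initial value of $g$ are unchanged. The difference $\eta_s=\xi_s-\bar\xi_s$ solves
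$$d\eta=\tfrac12\sin\eta\cos\eta\,ds+\sin\eta\,dW^0,\qquad\eta_t=\varepsilon_i.$$
Its solution is
$$\eta_s=2\arctan\exp\{W_s^0-W_t^0-L_{i+1}/4\}.$$
On the event in (4.5), $\eta_s\in[\pi/2,\pi)$ for $s\in[t_2,T]$. Thus (2.5), Jensen's inequality and (4.11) give, for all large $i$,
$$J(t,x+\varepsilon_ie_3;\bar u)-J(t,x;\bar u)\ge\hat{\mathbb E}\int_t^T(1-\cos\eta_s)\,ds\ge(T-t_2)\,\pi_0(L_i)\ge(T-t_2)\,i\,\omega(\varepsilon_i).$$
Since $\varepsilon_i\to0$, this proves (iii). ∎

## 5 Concluding remarks

Under (H1)–(H3) with $\alpha,\gamma\in[0,1]$, the risk-sensitive MP and the relations (1.1) hold for all problems exactly when $4\alpha+\gamma\le3$. In particular, the hypotheses of [6] yield adjoint processes with the stated relations if one adds $|\sigma|\le C\langle x\rangle^{3/4}$. No larger exponent suffices, even under uniform ellipticity.

Part (iii) of Theorem 3.2 explains the failure. Dynamic programming lets the control respond to a change in the state, and the resulting value is smooth. The second-order adjoint process describes the cost when the control process is held fixed. Beyond the threshold, that cost can violate any prescribed modulus of continuity.

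Our example uses three state variables. We do not know whether the threshold is the same in dimensions one and two, and we have not determined the logarithmic corrections on the critical line.
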